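# From Non-Existence to Efficiency: Maximum Likelihood in the Additive Matrix Autoregressive Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the additive matrix autoregressive model of Ghosh, Roy and Chakraborty, the transition matrix and the error covariance of a $d_1\times d_2$ series are both Kronecker sums. We ask how many transitions $T$ are needed to fit this model by Gaussian maximum likelihood. Let $d_1,d_2\ge2$ and $D=d_1+d_2$. For data with a density, the estimator exists almost surely when $T\ge 2D-2$. This threshold cannot be lowered, and the likelihood is almost surely unbounded when $T\le 2D-8-2\log_2D$. Our main result describes what happens just above the threshold. Suppose that the series is Gaussian and uniformly stable, its transition matrix is bounded, its error covariance is bounded above and below, and $d_1$ and $d_2$ are comparable. With probability at least $1-Ce^{-D}$, every global maximizer then has the parametric Frobenius rate from $T=2D-2$ onwards. After a bounded number of further observations, the maximizer is unique and has spectral error $O(T^{-1/2})$. It also agrees, to first order in Frobenius norm, with the linear approximation that attains the Cramér–Rao bound.

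## 1 Introduction

Autoregressions for matrix-valued time series are attractive because they use few parameters. Chen, Xiao and Yang [2] combined row and column effects bilinearly, and Zhang [3] combined them additively. Ghosh, Roy and Chakraborty [1] gave the additive model a low-rank plus sparse structure. They analysed it under Gaussian errors whose covariance is also additive, $\Sigma=\Sigma_1\otimes I+I\otimes\Sigma_2$, and later extended it to tensors [4].

The estimators in [1, 4] minimize a penalized sum of squares, so they neither estimate $\Sigma$ nor use it. It is natural to ask when the complete model can be fitted by maximum likelihood. For square matrices, about three time points already supply as many numbers as there are parameters. Existing likelihood theory leaves the question open, for the following reasons.

(a) The exact thresholds of [6, 7] concern Kronecker *product* covariances. There a unique estimator exists almost surely once $T>d_1/d_2+d_2/d_1$. The proofs use invariance under $GL_{d_1}\times GL_{d_2}$, which Kronecker sum covariances lack.

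(b) The error bounds of [8, 9] for Kronecker products rest on geodesic convexity. For general linear covariance models, Zwiernik, Uhler and Richards [10] locate the global maximum when the sample size exceeds a multiple of the dimension, which here is $d_1d_2$.

(c) Existence does not usually imply accuracy. An unrestricted $n\times n$ covariance has a maximum likelihood estimator (MLE) from $n$ observations, but with $n+O(1)$ observations that estimator is nearly singular.

We show that the threshold for the additive model is $2(d_1+d_2)-2$, far above the parameter count. No finite penalty on the transition matrices lowers it. We then show that the transition is abrupt. Under the stability, conditioning and aspect ratio assumptions of Section 3, only $O(\log(d_1+d_2))$ observations separate an almost surely unbounded likelihood from a unique and efficient global maximizer.

The existence proof adapts known tools. The dimension count is familiar from low-rank recovery [11, 12]. The obstructions are those of Hopf and Stiefel (see [17]) and of Atiyah and Hirzebruch [13], and related obstructions were used to count measurements in [14]. The main new step is the control of the nearly singular peaks of the likelihood. We show that they have a net effect through only one eigenvalue of $\Sigma$, and that a bounded number of extra observations makes that effect smaller than its cost.

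Section 2 describes the likelihood, and Section 3 states the results. Section 4 evaluates the thresholds for the designs of [1], and Section 5 discusses what remains open. All proofs are in the Appendix.

## 2 Likelihood of the Additive Matrix Autoregressive Model

### 2.1 Background

We observe $Y_0,\dots,Y_T\in\mathbb R^{d_1\times d_2}$ with $d_1,d_2\ge2$. The model is
$$Y_t=AY_{t-1}+Y_{t-1}B'+E_t,\qquad t=1,\dots,T.$$
Let $y_t,e_t\in\mathbb R^n$, with $n=d_1d_2$, stack the rows of $Y_t,E_t$. Write $A\oplus B=A\otimes I+I\otimes B$. Then
$$y_t=\Phi y_{t-1}+e_t,\qquad \Phi=A\oplus B,\qquad e_t\overset{iid}{\sim}N(0,\Sigma),\qquad \Sigma=\Sigma_1\oplus\Sigma_2\succ0. \tag{1}$$
A multiple of the identity can be moved from one summand to the other, so we take $\theta=(\Phi,\Sigma)$ as the parameter. It ranges over an open convex subset $\Theta$ of a linear space $\mathcal V$.

### 2.2 Estimation of the parameters

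An MLE, conditional on $Y_0$, is a global minimizer $\hat\theta$ over $\Theta$ of
$$\mathcal L(\Phi,\Sigma)=\log\det\Sigma+\frac1T\sum_{t=1}^T(y_t-\Phi y_{t-1})'\Sigma^{-1}(y_t-\Phi y_{t-1}).$$

Choose orthonormal eigenbases $(u_i)$ of $\Sigma_1$ and $(v_j)$ of $\Sigma_2$. After a shift, their eigenvalues satisfy $0<\alpha_1\le\alpha_2\le\cdots$ and $0<\beta_1\le\beta_2\le\cdots$. For $d_1\times d_2$ matrices $N,M$, let
$$\Lambda(N,M)=T^{-1/2}\big(\langle N,Y_t\rangle-\langle M,Y_{t-1}\rangle\big)_{t=1}^T\in\mathbb R^T .$$
We call $(i,j)$ a *cell* and attach to it
$$\sigma_{ij}=\alpha_i+\beta_j,\qquad M_{ij}=A'u_iv_j'+u_iv_j'B,$$
$$s_{ij}=\|\Lambda(u_iv_j',M_{ij})\|^2,\qquad m_{ij}=1+\|M_{ij}\|_F^2 .$$
Thus $s_{ij}$ is the mean squared residual of the scalar series $u_i'Y_tv_j$, and
$$\mathcal L=\sum_{i,j}g_{ij},\qquad g_{ij}=\log\sigma_{ij}+\frac{s_{ij}}{\sigma_{ij}}\ge1+\log s_{ij},\qquad \sum_{i,j}\|M_{ij}\|_F^2=\|\Phi\|_F^2. \tag{2}$$

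## 3 Theoretical Results

We measure errors by $\|\theta\|_F^2=\|\Phi\|_F^2+\|\Sigma\|_F^2$ and $\|\theta\|_{sp}=\max(\|\Phi\|_{sp},\|\Sigma\|_{sp})$.

**Additional notation.** Put $D=d_1+d_2$, and let $\|\cdot\|_*$ be the nuclear norm. For unit vectors $u,v$, define the $D$-dimensional space
$$\mathcal E_{u,v}=\{(\lambda uv',\,av'+ub'):\lambda\in\mathbb R,\ a\in\mathbb R^{d_1},\ b\in\mathbb R^{d_2}\}.$$
Let $\kappa$ be the minimum of $\|\Lambda w\|$ over all $u,v$ and all $w\in\mathcal E_{u,v}$ of unit Frobenius norm. Let $\nu$ be the exponent of 2 in $\binom{D-4}{d_1-2}$. By Kummer's theorem, $\nu\le\log_2D$.

Lemma 3.1 reduces existence to the positivity of $\kappa$, and Theorem 3.1 gives the threshold. Lemmas 3.2 and 3.3 control the cells with very small residuals. Theorem 3.2 is the main result.

**Lemma 3.1.**

(a) *If $\kappa>0$, an MLE exists.*

(b) *If $\Lambda(uv',av'+ub')=0$ for some unit $u,v$ and some $a,b$, then $\inf_\Sigma\mathcal L(\Phi,\Sigma)=-\infty$ at $A=ua'$, $B=vb'$.*

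(c) *For Lebesgue-almost all data, $\kappa=0$ implies the hypothesis of (b).*

**Theorem 3.1.** *Suppose that $(Y_0,\dots,Y_T)$ has a Lebesgue density.*

(a) *If $T\ge2D-2$, an MLE exists almost surely.*

(b) *If $T\le2D-3$, the likelihood is unbounded on a nonempty open set of data.*

(c) *The likelihood is almost surely unbounded if $T\le2D-8-2\nu$. If $\binom{D-2}{d_1-1}$ is odd, the same holds for all $T\le2D-3$.*

The matrices in Lemma 3.1(b) have rank at most one and stay fixed while the likelihood diverges. Hence parts (b) and (c) of the theorem persist under the nuclear and $\ell_1$ penalties of [1], and under any positive bounds on the ranks of $A$ and $B$.

For accuracy we make three assumptions, with a constant $K\ge1$.

**Assumption 3.1.** The data come from the stationary solution of (1) at $\theta_0=(\Phi_0,\Sigma_0)$, where $\|\Phi_0\|_{sp}\le K$ and $\sup_{|z|\le1}\|(I-z\Phi_0)^{-1}\|_{sp}\le K$.

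**Assumption 3.2.** The eigenvalues of $\Sigma_0$ lie in $[1/K,K]$.

**Assumption 3.3.** $1/K\le d_1/d_2\le K$.

From now on, $c$ and $C$ denote positive constants that depend only on $K$. Without a subscript, they may change from line to line.

- Assumptions 3.1 and 3.2 bound the spectral density above and below. By [5, Proposition 2.3], the covariance of $(y_0,\dots,y_T)$ has eigenvalues in $[c,C]$. So does $\Gamma=\mathbb Ey_ty_t'$.
- Assumption 3.3 makes a change in one row or column affect order $D$ cells. Every Kronecker sum $H$ has unique *canonical factors* $H_1,H_2$ with $H=H_1\oplus H_2$ and $\operatorname{tr}H_2=0$. They satisfy $\|H\|_F^2=d_2\|H_1\|_F^2+d_1\|H_2\|_F^2$, so
$$\|H\|_{sp}\le\|H_1\|_F+\|H_2\|_F\le C\|H\|_F/\sqrt D. \tag{3}$$

Let $r=T-2D+3$, so that $r=1$ at the threshold.

**Lemma 3.2.** *Let Assumptions 3.1–3.3 hold and $r\ge1$. There is $c_0=c_0(K)>0$ such that, with probability at least $1-Ce^{-T}$, the following hold for all $A,B$ and all orthonormal bases $(u_i),(v_j)$.*

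(a) *Every cell satisfies $e^{-CT/r}m_{ij}\le s_{ij}\le Cm_{ij}$.*

(b) *Call a cell bad if $s_{ij}<c_0m_{ij}$, and good otherwise. No two bad cells share a row or a column. If $T\ge3D$, no cell is bad.*

Put $\epsilon=\min\{c_0/6,1/(8K)\}$. Let $f$ be the convolution of $\max(x,\epsilon)$ with a smooth even probability density supported in $[-\epsilon,\epsilon]$. Then $f(x)\ge\max(x,\epsilon)$, the derivative of $f$ lies in $[0,1]$, and $f(x)=x$ for $x\ge2\epsilon$. Define $\mathcal L_f(\theta)=\mathcal L(\Phi,f(\Sigma))$, which raises the small eigenvalues of $\Sigma$ before evaluating the loss.

**Lemma 3.3.** *Suppose that $d_1,d_2\ge3$, that Assumption 3.3 holds, and that the data satisfy the conclusions of Lemma 3.2. Then every MLE has $\|\hat\Sigma\|_{sp}\le C_0$. Moreover, every $\theta\in\Theta$ satisfies the basic inequality*
$$\mathcal L_f(\theta)\le\mathcal L(\theta)+\tau(\Sigma),\qquad \tau(\Sigma)=\frac{CD}{r}\,\mathbf 1\{T<3D,\ \lambda_{\min}(\Sigma)<2\epsilon\}. \tag{4}$$

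Let $\mathcal I$ be the Hessian of $\mathbb E\mathcal L$ on $\mathcal V$ at $\theta_0$. For $h=(\Delta,H)\in\mathcal V$,
$$\langle h,\mathcal Ih\rangle=2\operatorname{tr}(\Sigma_0^{-1}\Delta\Gamma\Delta')+\operatorname{tr}(\Sigma_0^{-1}H\Sigma_0^{-1}H), \tag{5}$$
so the eigenvalues of $\mathcal I$ lie in $[c,C]$. Our benchmark is the linear approximation
$$\theta^\circ=\theta_0-\mathcal I^{-1}\nabla\mathcal L(\theta_0).$$
It has mean $\theta_0$ and covariance $2\mathcal I^{-1}/T$, the inverse Fisher information of the conditional likelihood. In particular, $\mathbb E\|\theta^\circ-\theta_0\|_F^2\asymp D^2/T$.

**Theorem 3.2.** *Under Assumptions 3.1–3.3 there is $C=C(K)$ such that the following hold with probability at least $1-Ce^{-D}$.*

(a) *If $T\ge2D-2$, an MLE exists, and every MLE satisfies*
$$\|\hat\theta-\theta_0\|_F^2\le CD^2/T .$$

(b) *If $T\ge2D+C$, the MLE is unique, and*
$$\|\hat\theta-\theta_0\|_{sp}\le C/\sqrt T,\qquad \|\hat\theta-\theta^\circ\|_F^2\le CD^2/T^2 .$$

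The bound in (a) has the order of the number of parameters divided by $T$. It holds from the first sample size at which the estimator is sure to exist.

In (b), the squared distance to $\theta^\circ$ is smaller than the Cramér–Rao risk by a factor of order $T$. This is the sense in which the MLE is efficient. The constant in the sample size condition is *added* to the exact threshold, and at $T=2D+C$ the spectral error is already $O(D^{-1/2})$.

The reason is visible in (3) and (4). A nearly singular $\Sigma$ gains at most order $D/r$, whereas moving an eigenvalue of a Kronecker sum by a fixed amount costs order $D$.

## 4 Application to Macroeconomic Designs

The table evaluates Theorem 3.1 for the designs of [1] and for two enlargements of its panel. The entries are computed from the theorem and involve no simulation.

| Design | $(d_1,d_2)$ | Likelihood a.s. unbounded | MLE exists a.s. |
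|---|---|---|---|
| Smaller simulation in [1] | (15, 10) | $T\le40$ | $T\ge48$ |
| Larger simulation in [1] | (30, 20) | $T\le90$ | $T\ge98$ |
| Eurozone panel in [1] | (16, 11) | $T\le44$ | $T\ge52$ |
| One more indicator | (17, 11) | $T\le53$ | $T\ge54$ |
| 27 countries | (16, 27) | $T\le74$ | $T\ge84$ |

The 71 quarters in [1] give 70 transitions, which is enough for 11 countries. With 27 countries the likelihood would be almost surely unbounded, although there would be about twenty scalar observations per parameter.

## 5 Discussion

An additive covariance lets a single scalar series $u'Y_tv$ have vanishing variance while all other eigenvalues stay bounded below. The mean and the choice of $u,v$ together offer $2D-3$ parameters for fitting that series exactly. This explains the high threshold. Under Assumptions 3.1–3.3, the resulting peaks stop being global maxima almost as soon as they become finite.

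Several questions remain open. When $\binom{D-2}{d_1-1}$ is even, we do not determine the probability of existence for the $2\nu+5$ sample sizes just below the threshold. We do not know whether the additive constant in Theorem 3.2(b) is necessary. That theorem does not cover very unequal dimensions, does not adapt to low rank or sparsity, and does not provide an algorithm for finding the global maximum.

## Appendix A Proofs of the theoretical results

### Proof of Lemma 3.1

(a) We have $g_{ij}\ge\log\sigma_{ij}+\kappa^2m_{ij}/\sigma_{ij}\ge1+2\log\kappa$. On a sublevel set of $\mathcal L$, each $g_{ij}$ is therefore also bounded above. This confines $\sigma_{ij}$ to a compact subset of $(0,\infty)$ and bounds $m_{ij}$. By (2), the sublevel set is compact.

(b) Take $\Sigma=(I-uu'+\eta I)\oplus(I-vv')$ with $0<\eta\le1$. One cell has $\sigma_{ij}=\eta$ and $s_{ij}=0$. All other cells have $\sigma_{ij}\in[1,3]$ and fixed $s_{ij}$. Thus $\mathcal L=\log\eta+O(1)$.

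(c) The triples $(u,v,w)$, with $w$ a unit vector in $\mathcal E_{u,v}$, form a manifold $\mathcal X$ of dimension $2D-3$. Those with $\lambda=0$ form a submanifold $\mathcal X_0$ of dimension $2D-4$.

For fixed $w=(N,M)\ne0$, the linear map from the data to $\sqrt T\Lambda w$ is onto $\mathbb R^T$. Indeed, if $N\ne0$, its restriction to the orthonormal coordinates $\langle N,Y_t\rangle/\|N\|_F$, $1\le t\le T$, is triangular with diagonal $\|N\|_F$. If $M\ne0$, the coordinates $\langle M,Y_{t-1}\rangle/\|M\|_F$ give a triangular restriction with diagonal $-\|M\|_F$.

By parametric transversality, for almost all data the zeros of $\Lambda w$ in $\mathcal X$ and in $\mathcal X_0$ form manifolds of dimensions $2D-3-T$ and $2D-4-T$. A negative dimension means that the set is empty. If the first manifold is nonempty, it is not contained in the second. So it contains a point with $\lambda\ne0$, which we rescale to $\lambda=1$. ∎

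### Proof of Theorem 3.1

(a) If $T\ge2D-2$, the zero set just described is empty, so $\kappa>0$.

(b) It suffices to treat $T=2D-3$. Let $\mathbf e$ denote a first coordinate vector. Set $Y_0=\mathbf e\mathbf e'$ and $Y_t=0$ for odd $t$. Let $Y_2,Y_4,\dots,Y_{2D-4}$ be the other $D-2$ matrix units in the first row and column.

Consider the equations $u'Y_tv=\langle av'+ub',Y_{t-1}\rangle$, where $u=\mathbf e+\tilde u$, $v=\mathbf e+\tilde v$ and $\tilde u,\tilde v,b\perp\mathbf e$. The $2D-3$ unknowns $(\tilde u,\tilde v,a,b)$ solve them at zero, where the Jacobian is a signed permutation matrix. By the implicit function theorem, all nearby data also admit a solution. Lemma 3.1(b) applies after normalizing $u$ and $v$.

(c) By Lemma 3.1 it suffices to show that $\kappa=0$ for all data. Suppose that $\kappa>0$.

*Odd binomial coefficient.* Let $\gamma_1,\gamma_2$ be the tautological line bundles on $\mathbb{RP}^{d_1-1}\times\mathbb{RP}^{d_2-1}$, with Stiefel–Whitney classes $x_1,x_2$. The bundle map $(av',ub')\mapsto av'+ub'$ has kernel isomorphic to $\gamma_1\otimes\gamma_2$. Hence the bundle $\mathcal E$ is a sum of $d_2$ copies of $\gamma_1$ and $d_1$ copies of $\gamma_2$.

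The map $\Lambda$ embeds $\mathcal E$ in the trivial bundle $\mathbb R^T$. The complement has rank $T-D$ and total class $(1+x_1)^{-d_2}(1+x_2)^{-d_1}$. The coefficient of $x_1^{d_1-1}x_2^{d_2-1}$ is $\binom{D-2}{d_1-1}^2$ modulo 2. If it is odd, then $T-D\ge D-2$, a contradiction.

*General dimensions.* Suppose that $1\le T\le2D-8-2\nu$. After transposing we may assume $d_1\ge3$. Let $Q=\{[z]\in\mathbb{CP}^{d_1-1}:\sum z_i^2=0\}$, with tautological bundle $\mathcal H$ and $c_1(\mathcal H)=-h$.

For $[z]\in Q$, the real and imaginary parts of $z$ are linearly independent. So $\operatorname{Re}(zw')$ has rank one or two for every nonzero $w\in\mathbb C^{d_2}$. Every such matrix has the form $av'+ub'$. Thus $zw'\mapsto\Lambda(0,\operatorname{Re}zw')$ embeds the real bundle underlying $\mathcal H\otimes\mathbb C^{d_2}$ in $\mathbb R^{2k}$, where $k=\lceil T/2\rceil$.

The complement is oriented, has rank $2k-2d_2$, and has $w_2\equiv d_2h$. It therefore has a complex spinor bundle $\mathcal S$ with $\operatorname{ch}\mathcal S=e^{d_2h/2}\prod_i2\cosh(x_i/2)$, where the $x_i^2$ are its Pontryagin roots [18]. The Whitney formula gives $\prod_i\cosh(x_i/2)=\cosh(h/2)^{-d_2}$. Hence $\operatorname{ch}\mathcal S=2^k(1+e^{-h})^{-d_2}$.

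The Atiyah–Hirzebruch integrality theorem [13, 18] states that $\int_Q\operatorname{ch}(\mathcal F)\operatorname{td}(Q)$ is an integer for every continuous complex vector bundle $\mathcal F$ on a compact complex manifold $Q$. For $\mathcal F=\mathcal S\otimes\mathcal H$, the substitution $y=1-e^{-h}$ evaluates this integer as
$$\operatorname{Res}_{h=0}\frac{2^ke^{-h}(1-e^{-2h})}{(1+e^{-h})^{d_2}(1-e^{-h})^{d_1}}
=\operatorname{Res}_{y=0}\frac{2^k}{(2-y)^{d_2-1}y^{d_1-1}}
=2^{k-D+3}\binom{D-4}{d_1-2}.$$
So $k\ge D-3-\nu$, again a contradiction. ∎

### Proof of Lemma 3.2

*Upper bound.* For unit vectors $x,u,v$, the Gaussian variable $\sum_{t=0}^Tx_tu'Y_tv$ has variance at most $C$. A union bound over $1/6$-nets gives $\sup_{u,v}\sum_t(u'Y_tv)^2\le CT$, except with probability $e^{-T}$. By the singular value decomposition,
$$\|\Lambda(N,M)\|\le C\|(N,M)\|_F\quad\text{whenever }\operatorname{rank}N,\ \operatorname{rank}M\le4. \tag{6}$$
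This gives the upper bound in (a).

*Lower bounds.* Consider three families of $k$-tuples, each with an exponent $m$.

1. The unit vectors in $\bigcup_{u,v}\mathcal E_{u,v}$, with $k=1$ and $m=2D-3$.
2. The elements $(0,av')$ with $a,v$ unit, with $k=1$ and $m=D-2$.
3. The pairs $w_l=(\lambda u_lv',\,a_lv'+u_lb')$, $l=1,2$, with $k=2$ and $m=4d_1+2d_2-3$. Here $u_1,u_2$ are orthonormal, $v$ is unit, $b\perp v$, $\lambda^2+\|b\|^2=1$ and $\|a_l\|\le C_1$. The constant $C_1$ is fixed below.

For $0<\eta\le1$, each family has an internal $\eta$-net of size at most $C^D\eta^{-m}$. To see this, recall that the unit sphere of $\mathbb R^p$ has nets of size $C^p\eta^{1-p}$. For family 1, take nets for $u,v$ and then a net of the unit sphere of each selected $\mathcal E_{u,v}$. For family 2, take nets for $a,v$. For family 3, take nets for $u_1,u_2,v,(\lambda,b),a_1,a_2$.

Fix a member of a family, and let $F$ be the linear map from the data to its $kT$ values $\sqrt T\Lambda w_l$. On suitable orthonormal coordinates, $F$ restricts to a triangular matrix with diagonal entries of modulus at least $2^{-1/2}$. For $k=1$ this was shown in the proof of Lemma 3.1. For family 3, use the coordinates $u_l'Y_tv$ if $\lambda^2\ge1/2$, and $u_l'Y_{t-1}b/\|b\|$ otherwise.

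By Cauchy–Binet, $\det FF'\ge2^{-kT}$. The data have covariance at least $cI$, so these $kT$ values have density at most $C^T$. Therefore
$$\mathbb P\big(\max_l\|\Lambda w_l\|\le\eta\big)\le(C\eta)^{kT}.$$
Apply this on the net, and use (6) for the differences. The probability that (6) holds and some member has $\max_l\|\Lambda w_l\|\le\eta$ is at most $C^T\eta^{kT-m}$. Outside a further event of probability $e^{-T}$, the minimum over the family is thus at least
$$\exp\{-CT/(kT-m)\}.$$

For family 1 this gives the lower bound in (a). If $T\ge3D$, then $r\ge T/3$ and that bound is a constant. For families 2 and 3, the condition $T\ge2D-2$ and Assumption 3.3 give $kT-m\ge cT$, so their minima are at least $c$.

*Two bad cells.* Two cells in one column correspond to $w_l=(u_lv',a_lv'+u_lb')$, $l=1,2$, with a common $b$. Absorbing a component of $b$ into the $a_l$, we may assume $b\perp v$. Put $\rho=(1+\|b\|^2)^{1/2}$. If both cells are bad, family 2 and (6) give
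$$c\|a_l\|\le\|\Lambda(0,a_lv')\|\le C\rho+\sqrt{c_0}\,(\rho+\|a_l\|).$$
For all small $c_0$ this implies $\|a_l\|\le C_1\rho$, with $C_1$ independent of $c_0$. Then $(w_1,w_2)/\rho$ belongs to family 3, and $\|\Lambda w_l\|/\rho\le\sqrt{c_0}(1+C_1)$. This is impossible when $c_0$ is small enough. Transposition gives the same conclusion for two cells in one row. ∎

### Proof of Lemma 3.3

*Basic inequality.* Put $\ell_{ij}=\log\{f(\sigma_{ij})/\sigma_{ij}\}\ge0$. The ratio $f(x)/x$ is nonincreasing, so $\ell_{ij}$ is nonincreasing in each index. Replacing $\sigma_{ij}$ by $f(\sigma_{ij})$ changes $g_{ij}$ by
$$\int_{\sigma_{ij}}^{f(\sigma_{ij})}\Big(1-\frac{s_{ij}}x\Big)\frac{dx}x .$$
This is always at most $\ell_{ij}$. For a good cell it is at most $-2\ell_{ij}$, because $s_{ij}\ge6\epsilon$ and any nontrivial range of integration lies below $2\epsilon$.

Assign a bad cell $(i,j)$ with $i>1$ to $(1,j)$. Assign a bad cell $(1,j)$ with $j>1$ to $(1,1)$. By Lemma 3.2(b), each target is good and is used at most twice. Its value of $\ell$ is at least that of any cell assigned to it.

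The total change is therefore nonpositive, apart from the contribution of $(1,1)$ when that cell is bad. That contribution vanishes unless $T<3D$ and $\sigma_{11}<2\epsilon$. It is at most $\log^+(2\epsilon/s_{11})\le CT/r$. This proves (4).

*Bound on $\hat\Sigma$.* Evaluate all quantities at an MLE. By (2) and Lemma 3.2, good cells have $g_{ij}\ge-C$, and bad cells have $g_{ij}\ge-CT/r\ge-CD$. So every row sum of $g$ is at least $-CD$. Also $\mathcal L(\hat\theta)\le\mathcal L(0,I)\le Cn$. Hence the two rows $k,l$ with the smallest sums have sums at most $CD$, and the sum of $|g_{ij}|$ over their good cells is at most $CD$.

Put $\psi_{ij}=\log(1+\sigma_{ij})+m_{ij}/(1+\sigma_{ij})$. In a good cell,
$$g_{ij}\ge\log\sigma_{ij}+\frac{c_0}{2\sigma_{ij}}+\frac{c_0m_{ij}}{2\sigma_{ij}}\ge c\,\psi_{ij}-C .$$
So the sum of $\psi$ over the good cells of rows $k,l$ is at most $CD$. At least $d_2-2$ columns are good in both rows. In one of those columns both values of $\psi$ are at most $C$, and hence so are both values of $\sigma$ and of $m$.

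Let $a_i^\perp$ be the component of $A'u_i$ orthogonal to $u_i$, and $b_j^\perp$ the component of $B'v_j$ orthogonal to $v_j$. Then $\|M_{ij}\|_F=\|p_i+q_j\|$, where
$$p_i=(\|a_i^\perp\|,\,0,\,u_i'Au_i),\qquad q_j=(0,\,\|b_j^\perp\|,\,v_j'Bv_j).$$
The column just found gives $\|p_k-p_l\|+|\alpha_k-\alpha_l|\le C$. It follows that $\psi_{kj}\le C(1+\psi_{lj})$ for all $j$. Every column is good in at least one of the two rows, so $\sum_j\psi_{kj}\le CD$.

Now fix any row $i$. Replace $\alpha_i$ by $\alpha_k+1$, and replace $A'u_i$ by $(u_k'Au_k)u_i$. Only the cells of row $i$ change. Their new variances are $1+\sigma_{kj}$, and their new values of $m$ are at most $m_{kj}$. By Lemma 3.2(a), the new row sum is at most $C\sum_j\psi_{kj}\le CD$. Minimality gives
$$d_2\log\alpha_i\le\sum_jg_{ij}\le CD,$$
so $\alpha_i\le C$. By symmetry, $\beta_j\le C$. ∎

### Deviation bounds

Enlarge $C_0$ so that $C_0\ge2K$. Fix a smooth compactly supported function $\varphi$ equal to $1/f$ on $[0,C_0+1]$. Fourier inversion writes $\varphi$ of a Kronecker sum as a superposition of Kronecker products:
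$$\varphi(\Sigma)=\int\hat\varphi(\xi)\,e^{\mathrm i\xi\Sigma_1}\otimes e^{\mathrm i\xi\Sigma_2}\,d\xi. \tag{7}$$
From here on all factors are canonical. Put $\delta=D/\sqrt T$ and
$$Z_1=\tfrac1T\textstyle\sum_te_te_t'-\Sigma_0,\qquad Z_2=\tfrac1T\sum_ty_{t-1}e_t',\qquad Z_3=\tfrac1T\sum_ty_{t-1}y_{t-1}'-\Gamma .$$
Let $\omega(\xi)$ be the supremum of
$$|\operatorname{tr}[(P\otimes e^{\mathrm i\xi\Sigma_{0,2}})Z_l]|\quad\text{and}\quad|\operatorname{tr}[(e^{\mathrm i\xi\Sigma_{0,1}}\otimes R)Z_l]|$$
over $l$ and over complex $P,R$ of nuclear norm at most one.

**Lemma A.1.** *Let Assumptions 3.1–3.3 hold and $T\ge2D-2$. With probability at least $1-Ce^{-D}$:*

(a) *$|\operatorname{tr}[(P\otimes R)Z_l]|\le C\delta\|P\|_F\|R\|_F$ for all complex $P,R$ and all $l$;*

(b) *$\omega(0)+\int(1+|\xi|)^2|\hat\varphi(\xi)|\,\omega(\xi)\,d\xi\le C\delta$;*

(c) *$\|\theta^\circ-\theta_0\|_{sp}\le CT^{-1/2}$.*

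*Proof.* (a) The best constant in this bilinear bound is
$$T^{-1}\Big\|\sum_t\big(X_t\otimes\tilde X_t-\mathbb E\,X_t\otimes\tilde X_t\big)\Big\|_{sp},$$
where each of the sequences $(X_t),(\tilde X_t)$ is $(E_t)$ or $(Y_{t-1})$.

Let $b$ be a bilinear map and $x,\tilde x$ independent copies of a centred Gaussian vector. Rotation by $\pi/4$ shows that $b(x,x)-b(\tilde x,\tilde x)$ has the law of $b(x,\tilde x)+b(\tilde x,x)$. Also, a centred Gaussian vector with covariance at most $CI$ is a conditional expectation of $\sqrt C$ times a standard one. By Jensen's inequality, it therefore suffices to bound the moments of $S=\sum_tG_t\otimes\tilde G_t$, for independent standard Gaussian matrices $G_t,\tilde G_t$.

We follow Pisier's argument [15], which is also used in [8]. Put $\mu=\mathbb E\operatorname{tr}(G_1G_1')^D\le(CD)^D$. Each word $w=G_{t_1}G_{t_2}'\cdots G_{t_{2D}}'$ satisfies $0\le\mathbb E\operatorname{tr}w\le\mu$, by Wick's formula and Hölder's inequality. These expectations sum to $T^D\mu$. Hence
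$$\mathbb E\operatorname{tr}(SS')^D=\sum_w(\mathbb E\operatorname{tr}w)^2\le T^D\mu^2\le(CD\sqrt T)^{2D}.$$
Markov's inequality gives (a).

(b) For fixed $W$ and $x>0$, the Hanson–Wright inequality [16] gives, with probability at least $1-Ce^{-x}$,
$$|\operatorname{tr}(WZ_l)|\le C\big(\|W\|_F\sqrt{x/T}+\|W\|_{sp}\,x/T\big). \tag{8}$$
The supremum defining $\omega(\xi)$ is attained at matrices of rank one, for which $\|W\|_F\le\sqrt D$ and $\|W\|_{sp}\le1$. A net of size $C^D$ and integration of the tail give $(\mathbb E\,\omega(\xi)^{2D})^{1/(2D)}\le C\delta$, uniformly in $\xi$. Minkowski's and Markov's inequalities give (b).

(c) Let $X$ be one of the four canonical factors of $\theta^\circ-\theta_0$, and let $a,b$ be unit vectors. By (3), $a'Xb=\langle\nabla\mathcal L(\theta_0),h\rangle$ for a nonrandom $h=(\Delta,H)$ with $\|h\|_F\le C/\sqrt D$ and $\|h\|_{sp}\le C/D$. Moreover,
$$\langle\nabla\mathcal L(\theta_0),h\rangle=-\operatorname{tr}(\Sigma_0^{-1}H\Sigma_0^{-1}Z_1)-2\operatorname{tr}(\Sigma_0^{-1}\Delta Z_2).$$
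Apply (8) with $x=CD$ on $1/4$-nets for $a,b$. ∎

### Proof of Theorem 3.2

We may assume that $D$ exceeds any given constant depending on $K$, since otherwise the probability bound can be made vacuous. Work on the events of Lemmas 3.2 and A.1. An MLE exists by Theorem 3.1.

**Step 1: population curvature.** Let $\theta^*=(\Phi^*,\Sigma^*)\in\Theta$, with the eigenvalues of $\Sigma^*$ in $[1/(2K),2K]$. For $\theta\in\Theta$ with $\|\Sigma\|_{sp}\le C_0$, define
$$\mathcal K(\theta;\theta^*)=\log\det f(\Sigma)+\operatorname{tr}\big[\varphi(\Sigma)\{\Sigma^*+(\Phi-\Phi^*)\Gamma(\Phi-\Phi^*)'\}\big].$$
On compact subsets of $(0,\infty)$ we have $x-1-\log x\ge c(x-1)^2$. Thus
$$\mathcal K(\theta;\theta^*)-\mathcal K(\theta^*;\theta^*)\ge c\|f(\Sigma)-\Sigma^*\|_F^2+c\|\Phi-\Phi^*\|_F^2 .$$
For $x>0$ and $y\ge4\epsilon$, we have $|f(x)-y|\ge|x-y|/2$. Expanding in the eigenbases of $\Sigma$ and $\Sigma^*$ gives $\|f(\Sigma)-\Sigma^*\|_F\ge\|\Sigma-\Sigma^*\|_F/2$. Therefore
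$$\mathcal K(\theta;\theta^*)-\mathcal K(\theta^*;\theta^*)\ge c\|\theta-\theta^*\|_F^2. \tag{9}$$

**Step 2: part (a).** Write $\Delta=\Phi-\Phi_0$. Then
$$\mathcal L_f(\theta)-\mathcal L(\theta_0)=\big[\mathcal K((\Phi_0,\Sigma);\theta_0)-\mathcal K(\theta_0;\theta_0)\big]+\operatorname{tr}[\varphi(\Sigma)\Delta(\Gamma+Z_3)\Delta']+\mathcal N_1(\theta),$$
where
$$\mathcal N_1(\theta)=\operatorname{tr}[\{\varphi(\Sigma)-\varphi(\Sigma_0)\}Z_1]-2\operatorname{tr}[\varphi(\Sigma)\Delta Z_2].$$

Insert (7) into $\mathcal N_1$, and use $\|e^{\mathrm i\xi X}-e^{\mathrm i\xi\tilde X}\|_F\le|\xi|\|X-\tilde X\|_F$ for symmetric $X,\tilde X$. Each resulting Kronecker product has one unitary factor, whose Frobenius norm is at most $\sqrt D$. By (3), the other factor has Frobenius norm at most $C(1+|\xi|)\|\theta-\theta_0\|_F/\sqrt D$. Lemma A.1(a) gives
$$|\mathcal N_1(\theta)|\le C\delta\|\theta-\theta_0\|_F. \tag{10}$$

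Next,
$$\Delta'\Delta=\Delta_1'\Delta_1\otimes I+I\otimes\Delta_2'\Delta_2+\Delta_1'\otimes\Delta_2+\Delta_1\otimes\Delta_2' .$$
The bound on $\omega(0)$ handles the first two terms, and Lemma A.1(a) handles the last two. So $|\operatorname{tr}(\Delta'\Delta Z_3)|\le CT^{-1/2}\|\Delta\|_F^2$. Since $\varphi(\Sigma)\succeq cI$ and $\Gamma+Z_3\succeq0$, the middle term of the decomposition is at least $c\|\Delta\|_F^2$.

Combining these bounds with (9) and Lemma 3.3 gives
$$c\|\hat\theta-\theta_0\|_F^2\le C\delta\|\hat\theta-\theta_0\|_F+\tau(\hat\Sigma).$$
As $\tau\le CD\,\mathbf 1\{T<3D\}\le C\delta^2$, part (a) follows.

We also have $\nabla\mathcal L(\theta_0)=\nabla\mathcal N_1(\theta_0)$, so (10) gives $\|\theta^\circ-\theta_0\|_F\le C\delta$. Since $\delta\le\sqrt D$, and in view of Lemma A.1(c), every MLE and $\theta^\circ$ lie in the convex set
$$\mathcal B=\{\theta\in\Theta:\|\Sigma\|_{sp}\le C_0,\ \|\theta-\theta_0\|_F\le C_2\sqrt D\}$$
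for a suitable constant $C_2$.

**Step 3: the noise has a small Hessian on $\mathcal B$.** The noise is
$$\mathcal N(\theta)=\mathcal L_f(\theta)-\mathcal K(\theta;\theta_0)=\operatorname{tr}[\varphi(\Sigma)(Z_1-2\Delta Z_2+\Delta Z_3\Delta')].$$
By (7), it is a fixed linear combination of terms $\int\hat\varphi(\xi)\operatorname{tr}[(P\otimes R)Z_l]\,d\xi$. With $U=e^{\mathrm i\xi\Sigma_1}$, the factor $P$ is one of $U$, $U\Delta_1$, $\Delta_1'U$ and $\Delta_1'U\Delta_1$. The factor $R$ has the same forms in $\Sigma_2$ and $\Delta_2$.

Differentiate at a point of $\mathcal B$ in a direction $h$ with $\|h\|_F=\sqrt D$. By (3), the factors of $h$ and of $\theta-\theta_0$ have Frobenius norm at most $C$. Duhamel's formula and $\|X\tilde X\|_*\le\|X\|_F\|\tilde X\|_F$ give
$$\|P-P(\theta_0)\|_F+\|\dot P\|_F\le C(1+|\xi|),\qquad\|\ddot P\|_*\le C(1+|\xi|)^2,$$
and likewise for $R$.

The second derivative of $P\otimes R$ is $\ddot P\otimes R+2\dot P\otimes\dot R+P\otimes\ddot R$. Lemma A.1(a) bounds the middle term. In the first term, write $R=R(\theta_0)+\{R-R(\theta_0)\}$. The matrix $R(\theta_0)$ is zero or $e^{\mathrm i\xi\Sigma_{0,2}}$, so Lemma A.1(b) applies to it, and Lemma A.1(a) applies to the difference. The last term is symmetric to the first. Hence
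$$|\langle h,\nabla^2\mathcal N(\theta)h\rangle|\le C\delta=CT^{-1/2}\|h\|_F^2,\qquad\theta\in\mathcal B. \tag{11}$$

**Step 4: changing the base point.** Let $\theta^*\in\mathcal B$ with $\rho=\|\theta^*-\theta_0\|_{sp}\le1/(2K)$. Put
$$J(\theta)=[I,-\Phi]'\varphi(\Sigma)[I,-\Phi],\qquad V(\theta)=\begin{pmatrix}\Sigma+\Phi\Gamma\Phi'&\Phi\Gamma\\ \Gamma\Phi'&\Gamma\end{pmatrix}.$$
Then $\mathcal L_f(\theta)=\mathcal K(\theta;\theta^*)+\mathcal R(\theta)$, where
$$\mathcal R(\theta)=\mathcal N(\theta)+\operatorname{tr}[J(\theta)\{V(\theta_0)-V(\theta^*)\}].$$
We have $\|V(\theta_0)-V(\theta^*)\|_{sp}\le C\rho$. On $\mathcal B$ we have $\|\Phi\|_{sp}\le C$. So (7) and Duhamel's formula, applied to the $n\times n$ matrices, give $\|\ddot J\|_*\le C\|h\|_F^2$ in every direction $h$. Together with (11), this yields
$$\|\nabla^2\mathcal R\|_{sp}\le C(T^{-1/2}+\rho)\quad\text{on }\mathcal B. \tag{12}$$

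Near $\theta^*$ we have $\mathcal L_f=\mathcal L$, and $\mathcal K(\cdot\,;\theta^*)$ is stationary at $\theta^*$. Thus $\nabla\mathcal R(\theta^*)=\nabla\mathcal L(\theta^*)$. If $\rho$ is below a sufficiently small constant, then (9), (12) and Taylor's formula give
$$\mathcal L_f(\theta)-\mathcal L(\theta^*)\ge\langle\nabla\mathcal L(\theta^*),\theta-\theta^*\rangle+c\|\theta-\theta^*\|_F^2,\qquad\theta\in\mathcal B. \tag{13}$$

**Step 5: part (b).** The Hessian of $\mathcal K(\cdot\,;\theta^*)$ at $\theta^*$ is the form (5) with $\Sigma^*$ in place of $\Sigma_0$. It differs from $\mathcal I$ by at most $C\rho$. By (12) and Lemma A.1(c), we therefore have $\|\nabla^2\mathcal L-\mathcal I\|_{sp}\le CT^{-1/2}$ on the segment from $\theta_0$ to $\theta^\circ$. Since $\nabla\mathcal L(\theta_0)+\mathcal I(\theta^\circ-\theta_0)=0$, integration along this segment gives
$$\|\nabla\mathcal L(\theta^\circ)\|_F\le CT^{-1/2}\delta=CD/T .$$

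Apply (13) with $\theta^*=\theta^\circ$ and $\theta=\hat\theta$. By (4) and minimality, its left side is at most $\tau(\hat\Sigma)$. Hence
$$\|\hat\theta-\theta^\circ\|_F^2\le CD^2/T^2+C\tau(\hat\Sigma). \tag{14}$$

Suppose that $\tau(\hat\Sigma)>0$. Then $\lambda_{\min}(\hat\Sigma)<1/(4K)$, whereas $\lambda_{\min}(\Sigma^\circ)\ge1/(2K)$. By (3), the left side of (14) is at least $cD$, while its right side is at most $C+CD/r$. This is impossible once $D$ and $r$ exceed a constant.

So $\tau(\hat\Sigma)=0$ when $T\ge2D+C$, and (14) is the claimed Frobenius bound. By (3) and Lemma A.1(c),
$$\|\hat\theta-\theta_0\|_{sp}\le C\sqrt D/T+CT^{-1/2}\le CT^{-1/2}.$$

Finally, let $\hat\theta$ and $\tilde\theta$ be two MLEs. Both satisfy this spectral bound, so $\mathcal L_f(\tilde\theta)=\mathcal L(\tilde\theta)$. Also $\nabla\mathcal L(\hat\theta)=0$. Inequality (13) with $\theta^*=\hat\theta$ gives $0\ge c\|\tilde\theta-\hat\theta\|_F^2$, so the MLE is unique. ∎
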